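# Out-of-Sample Sharpe Ratios and Optimal Shrinkage for Large Gaussian Linear Predictive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A researcher regresses $m$ asset returns on $p$ signals using $T$ iid Gaussian observations. The coefficients and both covariance matrices are unknown, and neither low rank nor sparsity is assumed. We let $m$ and $p$ grow at comparable rates, with $(m+p)/T$ bounded away from one and $T=O(mp)$, and we exclude nearly perfect predictability. The fitted model splits into $\min(m,p)$ canonical portfolios. From the in-sample canonical correlations alone, we construct a combination whose out-of-sample Sharpe ratio matches, up to $o_P(\sqrt{mp/T})$, that of the best combination chosen with knowledge of the true parameters. We forecast this Sharpe ratio to the same accuracy, and show that no linear strategy invariant under recombining the assets and the signals does better. If the squared true Sharpe ratio is $O(mp/T)$, we also obtain a closed-form haircut for all but a vanishing fraction of the individual portfolios. If, in addition, $m+p=o(T)$, the true canonical correlations tend to zero and the coefficient matrix is oriented uniformly at random, then no trading rule of any kind does better.

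## 1 Introduction

Many systematic strategies regress the returns of $m$ assets on $p$ signals and trade the resulting forecasts [GP13]. Such a model has $mp$ coefficients, so its backtest is flattering. Jacquier, Muhle-Karbe and Mulligan [JMM25] quantify this for iid Gaussian data. With $T$ observations, the expected in-sample P&L of the plug-in Markowitz strategy is inflated by $mp/T$. They approximate the "replication ratio" between its out-of-sample and in-sample Sharpe ratios, extending work of Kan, Wang and Zheng [KWZ24] on constant expected returns.

Two questions motivate their analysis: how large should the haircut be, and how much of the loss can be avoided? A researcher who has only the backtest cannot yet answer either. The formulas of [JMM25] involve the true coefficients, which their empirical study infers from the realised out-of-sample Sharpe ratio. They take the residual covariance matrix as known. They also describe one strategy, and do not say how far it is from the best one.

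We answer both questions in the same Gaussian model, without intercept, when $m$ and $p$ are large and comparable and all parameters are estimated. The precise regime is Assumption 2.1. The fitted model decomposes into *canonical portfolios*, each of which times one basket of assets with one combination of signals. Write $\lambda_i$ for the in-sample correlation between the $i$-th basket and its signal.

**The haircut can be read off the backtest.** Suppose the squared true Sharpe ratio is $O(mp/T)$, which is automatic when $T$ is proportional to $m$. For all but a vanishing fraction of the portfolios, the out-of-sample covariance matrix of signal and basket is asymptotically
$$\Gamma_i^{-1}\begin{pmatrix}1&\lambda_i\\ \lambda_i&1\end{pmatrix}(\Gamma_i^{*})^{-1}.$$
Here $\Gamma_i$ is an explicit $2\times2$ matrix computed from $m,p,T$ and the in-sample correlations (Theorem 3.1).

**The best combination can be found without knowing the truth.** An oracle who knows all parameters can choose a separate weight for every canonical portfolio, taking their out-of-sample correlations into account. A strategy computed from the $\lambda_i$ attains the oracle's Sharpe ratio up to $o_P(\sqrt{mp/T})$, and comes with an equally accurate forecast of its own performance (Theorem 3.2).

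**Other fitting methods do not help.** No linear strategy that is invariant under recombining assets and signals does better at this order. When $m+p=o(T)$ and predictability is weak and randomly oriented, the same holds for every trading rule, including nonlinear ones (Theorem 3.3).

The main obstacle is that resolvent identities only describe averages over many portfolios, whereas the oracle treats each one separately. We remove it by an integration by parts over rotations of pairs of portfolios. This shows that the oracle's weights are close to a continuous function of $\lambda_i$. The argument needs neither a limiting spectrum nor a local law.

Section 2 introduces the model, Section 3 states and interprets the results, Section 4 relates them to earlier work, and Section 5 concludes. All proofs are in the appendices.

## 2 Model Setup

Signals $s_t\in\mathbb R^p$ and returns $r_{t+1}\in\mathbb R^m$ satisfy
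$$r_{t+1}=\beta s_t+\epsilon_{t+1},\qquad s_t\sim\mathcal N(0,\Sigma_s),\quad \epsilon_{t+1}\sim\mathcal N(0,\Sigma_\epsilon).$$
All the $s_t$ and $\epsilon_{t+1}$ are independent, and $\Sigma_s,\Sigma_\epsilon$ are positive definite. Put $d=p+m$ and $x_t=(s_t,r_{t+1})\in\mathbb R^d$. Let $\Sigma$ be the covariance matrix of $x_t$, and let $W=T^{-1}\sum_{t=1}^Tx_tx_t^\top$. The training signals and returns are stacked as the columns of $S$ and $R$.

Superscripts $ss,sr,rs,rr$ denote the blocks of a $d\times d$ matrix. We write $\|\cdot\|$ for the operator norm, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. Set
$$n=\min(m,p),\qquad \tau=\sqrt{n/T}.$$
The true canonical correlations $\rho_1\ge\dots\ge\rho_n$ are the singular values of $(\Sigma^{ss})^{-1/2}\Sigma^{sr}(\Sigma^{rr})^{-1/2}$.

**Assumption 2.1.** We consider any sequence of models with $n\to\infty$ such that, for a fixed $\kappa\in(0,1)$,
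$$\kappa\le m/p\le 1/\kappa,\qquad m+p\le(1-\kappa)T,\qquad mp\ge\kappa T,\qquad \rho_1\le1-\kappa.$$

This assumption is in force throughout. Its third condition says that the inflation $mp/T$ does not vanish. Note that $mp/T$ and $n\tau^2$ are of the same order. Nothing is assumed about the conditioning of $\Sigma_s$ or $\Sigma_\epsilon$.

### 2.1 The True Sharpe Ratio

A linear strategy $B\in\mathbb R^{m\times p}$ holds the positions $Bs_t$. By the Gaussian fourth-moment formula, the Sharpe ratio of its one-period P&L is
$$\mathrm{SR}(B)=\frac{\operatorname{tr}(B\Sigma^{sr})}{\sqrt{\operatorname{tr}(B^\top\Sigma^{rr}B\Sigma^{ss})+\operatorname{tr}((B\Sigma^{sr})^2)}},\tag{2.1}$$
with $\mathrm{SR}(0)=0$. The maximum over $B$ satisfies $\mathrm{SR}_{\rm true}^2=\sum_i\rho_i^2/(1+\rho_i^2)$. Some of our results require
$$\mathrm{SR}_{\rm true}^2=O(mp/T),\qquad\text{equivalently}\qquad |\rho|^2=O(n\tau^2).\tag{2.2}$$
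This says that true performance does not dwarf overfitting.

### 2.2 The In-Sample Sharpe Ratio

Canonical correlation analysis gives invertible matrices $V=(v_1,\dots,v_p)$ and $U=(u_1,\dots,u_m)$ such that, with $M=\operatorname{diag}(V,U)$,
$$\widehat\Omega:=M^\top WM=\begin{pmatrix}I_p&\Lambda\\ \Lambda^\top&I_m\end{pmatrix}.$$
Here $\Lambda$ is rectangular diagonal, with entries $1>\lambda_1>\dots>\lambda_n>0$ almost surely. The matrix $M$ is unique up to joint sign changes of the pairs $(v_i,u_i)$ and an orthogonal change of the unpaired columns. We choose it uniformly among these possibilities.

The $i$-th *canonical portfolio* has P&L $(v_i^\top s_t)(u_i^\top r_{t+1})$. We identify a vector $b\in\mathbb R^n$ with the strategy $\sum_ib_iu_iv_i^\top$. For example, the plug-in Markowitz strategy with estimated residual covariance has $b_i\propto\lambda_i/(1-\lambda_i^2)$.

By an in-sample Sharpe ratio we mean (2.1) with $W$ in place of $\Sigma$. For portfolio $i$ it equals $\lambda_i/\sqrt{1+\lambda_i^2}$. The best weights in sample are $b_i^0=\lambda_i/(1+\lambda_i^2)$.

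### 2.3 The Out-of-Sample Sharpe Ratio

The out-of-sample Sharpe ratio of a fitted strategy is (2.1), evaluated with the training data held fixed. It is determined by $\Omega:=M^\top\Sigma M$. The in- and out-of-sample covariance matrices of $(v_i^\top s,u_i^\top r)$ are
$$\widehat\Omega_{[i]}=\begin{pmatrix}1&\lambda_i\\ \lambda_i&1\end{pmatrix},\qquad \Omega_{[i]}=\begin{pmatrix}\Omega^{ss}_{ii}&\xi_i\\ \xi_i&\Omega^{rr}_{ii}\end{pmatrix},\qquad \xi_i:=\Omega^{sr}_{ii}.$$
Out of sample, the canonical portfolios have means $\xi_i$ and covariances
$$C_{ij}=\Omega^{ss}_{ij}\Omega^{rr}_{ij}+\Omega^{sr}_{ij}\Omega^{sr}_{ji}.$$
Hence $\mathrm{SR}(b)=b^\top\xi/\sqrt{b^\top Cb}$. The oracle's weights and Sharpe ratio are
$$b^\star=C^{-1}\xi,\qquad \mathrm{SR}_\star=\sqrt{\xi^\top C^{-1}\xi}.$$
The researcher observes neither $\xi$ nor $C$.

## 3 Main Results

For $\operatorname{Im}z>0$, define
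$$g(z)=\frac1T\sum_{j=1}^n\frac{\lambda_j^2}{z^2-\lambda_j^2},\qquad \widehat Q(z)=\begin{pmatrix}\frac{p/T+g}{z}&g\\ g&\frac{m/T+g}{z}\end{pmatrix},\qquad K(z)=\begin{pmatrix}z&-1\\-1&z\end{pmatrix},$$
and
$$\Gamma(z)=I_2-\widehat Q(z)K(z)=\begin{pmatrix}1-p/T&\dfrac{p/T+(1-z^2)g(z)}{z}\\[2mm] \dfrac{m/T+(1-z^2)g(z)}{z}&1-m/T\end{pmatrix}.$$
All of these are computed from the backtest.

### 3.1 The Replication Ratio

**Theorem 3.1.** *Suppose Assumption 2.1 and (2.2) hold. Let $\eta\downarrow0$ with $n\eta^4\to\infty$, and put $\Gamma_i=\Gamma(\lambda_i+\mathrm i\eta\tau)$. For every $\delta>0$, the fraction of indices $i\le n$ for which $\Gamma_i$ is invertible and*
$$\big\|\Omega_{[i]}-\Gamma_i^{-1}\widehat\Omega_{[i]}(\Gamma_i^*)^{-1}\big\|\le\delta\tau\tag{3.1}$$
*tends to one in probability.*

**Remark 1 (Haircuts).** The out-of-sample Sharpe ratio of portfolio $i$ is $\xi_i/(\Omega^{ss}_{ii}\Omega^{rr}_{ii}+\xi_i^2)^{1/2}$. The proof shows that a typical $\lambda_i$ is of exact order $\tau$. The real part of the formula in (3.1) therefore estimates the replication ratio of a typical portfolio with error $o_P(1)$. The haircut depends on the whole spectrum, not only on the portfolio's own backtest.

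**Remark 2 (Pure noise).** A direct calculation gives
$$(\Gamma^{-1}\widehat Q)_{12}=\frac{z^2g(1+g)-(p/T+g)(m/T+g)}{z^2\det\Gamma}.$$
This is the entry that estimates out-of-sample means below. Setting its numerator to zero gives the equation of Wachter's law [Wac80], the spectrum produced by useless signals. Profit is thus measured by the departure of the observed spectrum from that law.

### 3.2 The Optimal Strategy

To combine the portfolios we also need their correlations. Let $P_1,P_2$ be the projections of $\mathbb R^d$ onto the signal and return coordinates, and let $\widehat G(z)=((z+1)I-\widehat\Omega)^{-1}$. Define the $4\times4$ matrix
$$\widehat\Psi_{ab,ce}(z,z')=\frac1T\operatorname{tr}\big(P_a\widehat G(z)P_c\widehat\Omega P_e\widehat G(z')P_b\widehat\Omega\big),\qquad a,b,c,e\in\{1,2\}.$$
It depends on the data only through $\lambda$. With primes denoting evaluation at $z'$, and $(A\otimes A')_{ab,ce}=A_{ac}A'_{be}$, put
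$$Q^\sharp=\Gamma^{-1}\widehat Q,\qquad \Psi^\sharp=(\Gamma\otimes\Gamma')^{-1}\big(\widehat\Psi-\widehat Q\otimes\widehat Q'\big)(\Gamma\otimes\Gamma')^{-\top}.$$

Fix distinct numbers $\gamma_1,\gamma_2,\dots$ in a compact subinterval of $(0,\infty)$, and let $\ell=\lfloor n^{1/10}\rfloor$. Set $(z_0,\omega_0)=(\mathrm i,1)$, and $(z_k,\omega_k)=(\mathrm i\gamma_k\tau,\tau^2)$ for $1\le k\le\ell$. Our building blocks are the strategies
$$b^k_i=\frac{\omega_k\lambda_i}{\lambda_i^2-z_k^2},\qquad 0\le k\le\ell.$$
For $k=0$ this is the in-sample optimum $b^0$. We estimate their means and covariances by
$$\mu_k^\sharp=-\omega_kT\operatorname{Re}Q^\sharp_{12}(z_k),\qquad C^\sharp_{kl}=\omega_k\omega_lT\operatorname{Re}\big(\Psi^\sharp_{11,22}+\Psi^\sharp_{12,21}\big)(z_k,z_l).$$
Let $\hat a$ solve
$$\widehat{\mathcal U}=\max_{a\in\mathbb R^{\ell+1},\ a_0=1}\Big\{2a^\top\mu^\sharp-a^\top C^\sharp a-n^{3/4}\tau^2|a|^2\Big\},\tag{3.2}$$
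and define
$$\hat b=\sum_{k=0}^\ell\hat a_kb^k,\qquad \widehat{\mathrm{SR}}=\sqrt{\max(\widehat{\mathcal U},0)}.$$
With probability tending to one, the inverses above exist and (3.2) is strictly concave. Otherwise set $\hat b=b^0$ and $\widehat{\mathrm{SR}}=0$.

**Theorem 3.2.** *Under Assumption 2.1,*
$$\mathrm{SR}(\hat b)=\mathrm{SR}_\star+o_P\big(\sqrt{mp/T}\big),\qquad \widehat{\mathrm{SR}}=\mathrm{SR}(\hat b)+o_P\big(\sqrt{mp/T}\big).$$

Condition (2.2) is not needed here. The scale $\sqrt{mp/T}$ is that of the in-sample Sharpe ratio obtained from pure noise. Since the sequence of models is arbitrary, the convergence is uniform over all parameters allowed by Assumption 2.1.

### 3.3 Other Trading Rules

Call a fitting rule $B(S,R)$ *invariant* if
$$B(A_sS,A_rR)=A_r^{-\top}B(S,R)A_s^{-1}$$
for all invertible $A_s,A_r$. The P&L of such a rule is unchanged when assets are repackaged into baskets and signals are recombined. The plug-in Markowitz rule is invariant. So is any rule that selects or weights canonical portfolios by cross-validating their P&L. Ridge, lasso and pooled regressions are not, since they favour particular coordinates.

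A *general trading rule* holds positions $w(s;S,R)\in\mathbb R^m$, where $w$ is any measurable function that is square integrable in the new signal $s$. Its Sharpe ratio $\mathrm{SR}(w)$ is the mean of $w^\top r$ divided by its standard deviation, given the training data and the parameters.

**Theorem 3.3.** *Suppose Assumption 2.1 holds.*

*(a) Every sequence of invariant rules satisfies $\mathrm{SR}(B(S,R))\le\mathrm{SR}(\hat b)+o_P(\sqrt{mp/T})$.*

*(b) Suppose also that (2.2) holds, $m+p=o(T)$ and $\rho_1\to0$. Let $\beta=\Sigma_\epsilon^{1/2}O_r\beta_0O_s^\top\Sigma_s^{-1/2}$, where $\beta_0$ is deterministic and $O_r,O_s$ are independent uniform orthogonal matrices. Then every sequence of general trading rules satisfies*
$$\mathrm{SR}(w)\le\mathrm{SR}(\hat b)+o_P\big(\sqrt{mp/T}\big),$$
*even if the rules know $\Sigma_s$, $\Sigma_\epsilon$ and $\beta_0$.*

The law of $\mathrm{SR}(\hat b)$ is the same for all $O_r,O_s$. In the regime of (b), a rule can therefore improve on $\hat b$ at this order only for a vanishing fraction of orientations.

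**Remark 3 (Size of the gain).** In the regime of (b), take $m=p$ and identity covariances. Let $\beta$ have $\alpha n$ singular values equal to $\alpha^{-1/4}\tau$ and the others zero, where $\alpha$ is small. The formulas of [JMM25] give the plug-in strategy a fraction of about $\alpha^{1/4}$ of the true Sharpe ratio. Truncating the least-squares estimate $\widehat\beta$ to rank $\alpha n$ leaves an error of at most $2\sqrt{2\alpha n}\,\|\widehat\beta-\beta\|$, which is of order $\alpha^{1/4}|\beta|$. By (b), $\hat b$ thus retains a fraction $1-O(\sqrt\alpha)$, without being told the rank.

## 4 Comparison with the Literature

The closest financial studies are [JMM25] and [KWZ24], which evaluate plug-in strategies in terms of the true parameters. Paulsen and Söhl [PS20] give a parameter-count correction to the Sharpe ratio. Meng, Cao and Wang [MCW24] estimate the out-of-sample Sharpe ratio of large regularised static portfolios. Decomposing a predictive model into portfolios is the idea behind the principal portfolios of Kelly, Malamud and Pedersen [KMP23]. Canonical portfolios are due to Firoozye, Tan and Zohren [FTZ23]. Shrinkage in canonical coordinates is older; see Breiman and Friedman [BF97].

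In high dimensions, the sample canonical correlations of independent vectors follow the law of [Wac80]. Bao, Hu, Pan and Zhou [BHPZ19] treat finitely many nonzero true correlations, and Bykhovskaya and Gorin [BG23] find the errors of the corresponding canonical variables. Ridge regularisation of canonical variates is studied in [Rid26]. In Theorem 3.1 all $n$ true correlations may be nonzero, and the portfolios described lie in the bulk of the spectrum.

Formula (3.1) is a matrix analogue of the formula of Ledoit and Péché [LP11], which underlies nonlinear shrinkage of covariance matrices [LW17]. Benaych-Georges, Bouchaud and Potters [BBP23] clean the singular values of a raw cross-covariance matrix under Frobenius loss. Our resolvent identities use Gaussian integration by parts in the same way as theirs. Two features differ here. The portfolios are whitened by two estimated covariance matrices, and the Sharpe ratio couples all the weights through $C$.

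Linearising (3.1) around $\Gamma=I$ for small $\lambda_i$ gives $\xi_i\approx\lambda_i-\operatorname{Re}\operatorname{tr}\widehat Q$. This is the known denoiser for a rotationally invariant matrix in white noise [TEK+22], so the shape of the optimal weights in the regime of Theorem 3.3(b) is not new. That result adds a guarantee for a data-driven strategy against all trading rules, without assuming a limiting spectrum.

For covariance matrices, convergence of the individual oracle coefficients has been proved through local laws, under regularity conditions on the spectrum [DLY24, LiP24]. Appendix B takes another route and applies directly to $C^{-1}\xi$. The plane rotations it uses also generate the eigenvector flow of Bourgade and Yau [BY17]. We use them in a single static identity.

## 5 Conclusion

In a large Gaussian linear predictive model, the in-sample canonical correlations determine, to leading order, the best way to combine the fitted portfolios and the Sharpe ratio that results. The true coefficients need not be calibrated, and estimation of both covariance matrices is accounted for.

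The results have limits. They are asymptotic, we prove no rate, and the tuning constants in (3.2) were chosen for the proof and have not been tested numerically. Theorem 3.1 does not cover a prescribed portfolio, such as the first. Intercepts, persistent signals and fat tails are not treated. Finally, when $T$ is proportional to $m+p$, we do not claim optimality against rules that are neither invariant nor combinations of canonical portfolios.

## A Preliminary Estimates

Invertible transformations of the signals and of the returns leave $\lambda$ and $\Omega$ unchanged. Except in Appendix F.2, we therefore take $\Sigma^{ss}=I$ and $\Sigma^{rr}=I$. Then $\kappa I\preceq\Sigma\preceq2I$. Put $N=\Sigma^{-1/2}W\Sigma^{-1/2}$ and
$$L=1+\|N^{-1}\|+\|N-I\|/\tau.$$

We use two facts about a standard Gaussian $d\times T$ matrix.

- Its singular values lie within $\sqrt d+t$ of $\sqrt T$ with probability at least $1-2e^{-t^2/2}$ [DS01, Theorem II.13].
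- For $t\ge1$ and $T-d\ge4$, the smallest is below $(T-d+1)/(et\sqrt T)$ with probability at most $t^{-(T-d)}$ [HMT11, Proposition 10.4].

Thus each moment of $L$ is bounded for large $n$, and $\mathbb P(L\le L_0)\to1$ for a constant $L_0$.

The letter $c$ denotes constants independent of $n$. We write $X\lesssim Y$ if $\|X\|\le cL^cY$. Since $MM^\top=\operatorname{diag}(W^{ss},W^{rr})^{-1}$,
$$M^{\pm1},\ \Omega^{\pm1},\ \widehat\Omega^{\pm1}\lesssim1,\qquad \Omega-\widehat\Omega\lesssim\tau,\qquad\Omega^{-1}-\widehat\Omega^{-1}\lesssim\tau.\tag{A.1}$$
In particular $(1-\lambda_1)^{-1}\lesssim1$.

In canonical coordinates, a linear strategy is a matrix $D\in\mathbb R^{p\times m}$ with P&L $(V^\top s)^\top D(U^\top r)$. Its mean is $\langle D,\Omega^{sr}\rangle$. Covariances are given by the self-adjoint operator
$$\mathcal C(D)=\Omega^{ss}D\Omega^{rr}+\Omega^{sr}D^\top\Omega^{sr}.$$
Writing $\mathbf D=\left(\begin{smallmatrix}0&D\\D^\top&0\end{smallmatrix}\right)$, we have $\langle D,\mathcal C(D)\rangle=\frac12\operatorname{tr}((\Omega\mathbf D)^2)$. So the spectrum of $\mathcal C$ lies in $[\|\Omega^{-1}\|^{-2},\|\Omega\|^2]$.

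Let $D_b$ be the $p\times m$ diagonal matrix with diagonal $b$. Then $Cb=\operatorname{diag}\mathcal C(D_b)$, and hence $C^{\pm1}\lesssim1$. Also $|\Omega^{sr}|\lesssim|\rho|\lesssim|\Omega^{sr}|$, $|\Omega^{sr}-\Lambda|\lesssim\sqrt n\tau$ and $|\xi|\lesssim\mathrm{SR}_\star$. It follows that
$$|\lambda|\lesssim|\rho|+\sqrt n\tau,\qquad|\rho|\lesssim\mathrm{SR}_\star+\sqrt n\tau.\tag{A.2}$$

**Lemma A.1.** *Let $e^\star=b^\star-b^0$ and $Z^\star=\Omega^{sr}-\mathcal C(D_{b^\star})$. Then $Z^\star$ has zero diagonal and $|e^\star|+|Z^\star|\lesssim\sqrt n\tau$. Moreover, there is a constant $q>2$ such that $|e^\star|_q+\|Z^\star\|\le cn^{1/q}\tau$ on $\{L\le L_0\}$, where $|\cdot|_q$ is the $\ell^q$ norm.*

*Proof.* The diagonal of $Z^\star$ is $\xi-Cb^\star=0$. The matrix $Z^0=\Omega^{sr}-\mathcal C(D_{b^0})$ vanishes if $\Omega$ is replaced by $\widehat\Omega$, so $\|Z^0\|\lesssim\tau$. We have
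$$Ce^\star=\operatorname{diag}Z^0,\qquad Z^\star=Z^0-\mathcal C(D_{e^\star}),$$
which gives the Euclidean bounds.

By Cauchy–Schwarz, $\sum_j|C_{ij}|\le2\|\Omega\|^2$. On $\{L\le L_0\}$, for a small constant $t>0$, the matrix $I-tC$ thus has norm at most $1-1/c$ on $\ell^2$ and at most $c$ on $\ell^\infty$. By Riesz–Thorin interpolation, its norm on $\ell^q$ is bounded by a constant below one for some $q>2$. So $C^{-1}$ is bounded on $\ell^q$, which bounds $|e^\star|_q$. Finally, $\|\mathcal C(D_{e^\star})\|\lesssim|e^\star|_\infty\le|e^\star|_q$. ∎

**Lemma A.2.** *Let $Y$ be an $m\times p$ matrix with independent unit-variance Gaussian entries and arbitrary means. For $\zeta>0$, the expected number of its $n$ singular values below $\zeta\sqrt n$ is at most $2\zeta n+2$. Consequently, for large $n$,*
$$\mathbb E\,\#\{i:\lambda_i\le\zeta\tau\}\le c\zeta n+o(n).\tag{A.3}$$

*Proof.* Transpose if necessary so that $Y$ has $n$ rows. Delete $k=\lceil\zeta n\rceil+1$ of them to obtain $Y'$; the claim is trivial if $k\ge n$. The trace of $(Y'Y'^\top)^{-1}$ is the sum of the inverse squared distances from each row to the span of the others [TV10, Lemma A.4]. Each squared distance is conditionally noncentral $\chi^2$ with at least $k+1$ degrees of freedom. The expected trace is therefore at most $n/(k-1)$. By interlacing, the expected count is at most $k+\zeta^2n^2/(k-1)\le2\zeta n+2$.

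Given $S$, this applies to $Y=\Sigma_\epsilon^{-1/2}RS^\top(SS^\top)^{-1/2}$. The $\lambda_i$ are the singular values of $(W^{rr})^{-1/2}\Sigma_\epsilon^{1/2}Y/\sqrt T$, and $\Sigma_\epsilon\succeq\kappa I$. Restricting to $\{L\le L_0\}$ gives (A.3). ∎

**Lemma A.3.** *Let $Z$ be a random $p\times m$ matrix with zero diagonal. Suppose its law given a $\sigma$-field $\mathcal F$ is invariant under all sign changes $Z_{ij}\mapsto\sigma_i\sigma_jZ_{ij}$. If $D$ is $\mathcal F$-measurable and $|D|\le1$, then $\mathbb E\langle D,Z\rangle^2\le2\,\mathbb E\max_{ij}Z_{ij}^2$.*

*Proof.* Averaging $\langle D,Z\rangle^2$ over the signs gives $\sum_{i<j}(D_{ij}Z_{ij}+D_{ji}Z_{ji})^2$, with missing entries read as zero. ∎

## B Regularity of the Oracle

Let $e\in\mathbb R^n$ be any of the four vectors
$$(\Omega^{ss}_{ii}-1)_{i\le n},\qquad(\Omega^{rr}_{ii}-1)_{i\le n},\qquad\xi-\lambda,\qquad b^\star-b^0.\tag{B.1}$$
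Associate with them, in order, the matrices $Z=\Omega^{ss},\ \Omega^{rr},\ \Omega^{sr},\ Z^\star$. For any matrix write $\bar Z_{ij}=Z_{ij}+Z_{ji}$. All sums in this appendix run over indices at most $n$. By (A.1) and Lemma A.1,
$$|e|^2+\sum_{i\ne j}\bar Z_{ij}^2\lesssim n\tau^2.\tag{B.2}$$

### B.1 Integration by parts over rotations

**Proposition B.1.** *Let $w_{ij}=(1+n|\lambda_i-\lambda_j|/\tau)^{-1}$. Then*
$$\sum_{i\ne j}w_{ij}(e_i-e_j)^2=O_P(n\tau^2).\tag{B.3}$$

If the $\lambda_i$ were evenly spread over an interval of length $\tau$, independent entries $e_i$ of size $\tau$ would give order $n\tau^2\log n$. The absence of the logarithm is what forces regularity.

*Proof.* **Step 1: the law of $(M,\lambda)$.** Put $Y=M^{-\top}\in GL_p\times GL_m$, so that $W=Y\widehat\Omega Y^\top$. The Wishart law has density proportional to
$$(\det W)^{T/2}\exp\big(-\tfrac T2\operatorname{tr}(\Sigma^{-1}W)\big)$$
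with respect to the congruence-invariant measure $(\det W)^{-(d+1)/2}dW$. Lift this measure to $(Y,\lambda)$ using the uniform choice of $M$. The lift is locally finite and invariant under left translation of $Y$. It is therefore the product of Haar measure and a measure in $\lambda$. The group is unimodular, so the lift is also invariant under right translation.

Fix $i\ne j$. Rotate the pairs $(v_i,v_j)$ and $(u_i,u_j)$ through the same angle, keeping $\lambda$ fixed. Let $\partial$ be the derivative at angle zero, with $\partial v_i=v_j$ and $\partial v_j=-v_i$. This rotation preserves the lifted measure and $\det W$. For any block $X$ of $\Omega$ or $\Omega^{-1}$,
$$\partial X_{ii}=\bar X_{ij},\qquad\partial X_{jj}=-\bar X_{ij},\qquad\partial\bar X_{ij}=-2(X_{ii}-X_{jj}),\tag{B.4}$$
and the other diagonal entries are constant.

With $A=(\Omega^{-1})^{sr}$ we have $\operatorname{tr}(\Sigma^{-1}W)=\operatorname{tr}\Omega^{-1}+2\sum_k\lambda_kA_{kk}$. Integration by parts along the rotation gives
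$$\mathbb E[\partial\phi]=T\,\mathbb E\big[(\lambda_i-\lambda_j)\bar A_{ij}\,\phi\big]\tag{B.5}$$
for every $\phi(\Omega,\lambda)$ that is smooth in $\Omega$ and satisfies $\phi,\partial\phi\lesssim1$. Since $(\widehat\Omega^{-1})^{sr}$ is diagonal, (A.1) yields
$$\sum_{j:\,j\ne i}\bar A_{ij}^2\lesssim\tau^2\quad\text{for each }i.\tag{B.6}$$

**Step 2: two derivatives.** Write $\Delta e=e_i-e_j$ and $\Delta\lambda=\lambda_i-\lambda_j$. We claim that there is $\chi_{ij}>0$ with $\chi_{ij}^{\pm1}\lesssim1$ such that
$$\partial\bar Z_{ij}+\chi_{ij}\Delta e\lesssim|\bar Z_{ij}|+|\Delta\lambda|,\qquad\partial\Delta e\lesssim|\bar Z_{ij}|+|\Delta e|+|\Delta\lambda|.\tag{B.7}$$
For the first three vectors in (B.1), this follows from (B.4) with $\chi_{ij}=2$.

For the fourth, write $b=b^\star$. Let $\mathbf 1_k$ be the $k$-th coordinate vector and $F=\mathbf 1_i\mathbf 1_j^\top+\mathbf 1_j\mathbf 1_i^\top\in\mathbb R^{p\times m}$. Let $O$ denote the plane rotation in either dimension. After the rotation, $Z^\star$ becomes
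$$O^\top\big[\Omega^{sr}-\mathcal C(OD_bO^\top)\big]O,$$
where $\Omega$ and $\mathcal C$ are taken at angle zero and $b$ varies with the angle. Moreover, $\partial(OD_bO^\top)=(b_i-b_j)F+D_{\partial b}$.

Put $h=\operatorname{diag}\mathcal C(F)$, so that $|h|\lesssim1$. The diagonal of $Z^\star$ vanishes at every angle. Differentiating this fact gives
$$\partial b=C^{-1}\big[\bar Z_{ij}(\mathbf 1_i-\mathbf 1_j)-(b_i-b_j)h\big].$$
Using $Z_{ii}=Z_{jj}=0$ again,
$$\partial\bar Z_{ij}=-(b_i-b_j)\langle F,\mathcal C(F)\rangle-h^\top\partial b=-\chi_{ij}(b_i-b_j)-\bar Z_{ij}\,h^\top C^{-1}(\mathbf 1_i-\mathbf 1_j),$$
where
$$\chi_{ij}=\langle F,\mathcal C(F)\rangle-h^\top C^{-1}h=\min_{a\in\mathbb R^n}\langle F-D_a,\mathcal C(F-D_a)\rangle.$$
As $F$ is orthogonal to every $D_a$, we have $2\|\Omega^{-1}\|^{-2}\le\chi_{ij}\le2\|\Omega\|^2$. Finally, $|b_i-b_j-\Delta e|=|b^0_i-b^0_j|\le|\Delta\lambda|$. This proves (B.7).

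**Step 3: summation.** Take $\phi=w_{ij}\bar Z_{ij}\Delta e$. By (B.7) and Young's inequality,
$$\tfrac12w_{ij}\chi_{ij}(\Delta e)^2\le-\partial\phi+cL^cw_{ij}\Big(\bar Z_{ij}^2+|\Delta\lambda|\big(|\Delta e|+|\bar Z_{ij}|\big)\Big).$$
We have $w_{ij}\le1$ and $w_{ij}|\Delta\lambda|\le\tau/n$. By (B.2) and Cauchy–Schwarz, the sum of the last term over $i\neq j$ is $\lesssim n\tau^2$.

For the first term, use (B.5) and $Tw_{ij}|\Delta\lambda|\le1/\tau$:
$$\sum_{i\ne j}|\mathbb E[\partial\phi]|\le\frac2\tau\,\mathbb E\sum_i|e_i|\Big(\sum_{j\ne i}\bar A_{ij}^2\Big)^{1/2}\Big(\sum_{j\ne i}\bar Z_{ij}^2\Big)^{1/2}\le cn\tau^2.$$
The last step uses (B.6) and (B.2). Hence $\mathbb E\sum_{i\ne j}w_{ij}\chi_{ij}(\Delta e)^2\le cn\tau^2$. Since $\max_{i\neq j}\chi_{ij}^{-1}=O_P(1)$, (B.3) follows. ∎

### B.2 Approximation by continuous functions

**Proposition B.2.** *Suppose (2.2) holds and let $\delta>0$. There is a compact set $\mathfrak F\subset C_0(0,\infty)$ of functions with a common Lipschitz constant such that, for large $n$ and with probability at least $1-\delta$,*
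$$\min_{\varphi\in\mathfrak F}\sum_i\big(e_i-\tau\varphi(\lambda_i/\tau)\big)^2\le\delta^2n\tau^2.$$

*Proof.* Put $x_i=\lambda_i/\tau$ and $y_i=e_i/\tau$. By (A.1), (A.2), Lemma A.1 and (B.3), there is a constant $H$ such that, with probability at least $1-\delta/2$,
$$\sum_ix_i^2+\sum_i|y_i|^q+\sum_{i\neq j}w_{ij}(y_i-y_j)^2\le Hn.$$
Let $\zeta$ be small. By (A.3), with probability at least $1-\delta/2$, at most $\sqrt\zeta\,n$ of the $x_i$ lie below $2\zeta$. We work on both events.

Consider the $J=\lceil\zeta^{-3}\rceil$ scales $h=\zeta2^{-k}$, $1\le k\le J$. For large $n$ they all satisfy $nh\ge1$. Summing a geometric series gives
$$\sum_h\frac{1\{|x_i-x_j|\le h\}}{nh}\le4w_{ij}.$$
So one of these scales satisfies
$$\sum_{|x_i-x_j|\le h}(y_i-y_j)^2\le4Hn^2h/J.$$

Partition the line into cells of length $h$. By averaging over shifts of the grid, we can arrange that at most $2\zeta n$ points lie within $\zeta h$ of a cell boundary. Call a cell *full* if it lies in $[\zeta,2/\zeta]$ and contains at least $\zeta^2nh$ points. At most $(\sqrt\zeta+H\zeta^2+2\zeta)n$ points lie outside the full cells.

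Let $\bar y_i$ be the mean of $y$ over the cell containing $x_i$. Then
$$\sum_{x_i\text{ in a full cell}}(y_i-\bar y_i)^2\le\frac{4Hn^2h/J}{2\zeta^2nh}\le2H\zeta n.$$
On each full cell, let $\varphi$ equal the cell mean, falling linearly to zero over the last $\zeta h$ at each end. Set $\varphi=0$ elsewhere.

Points near a boundary or outside the full cells form a fraction $O(\sqrt\zeta)$ of all points. Since $|\varphi(x_i)|\le|\bar y_i|$ and $|\bar y|_q\le|y|_q$, Hölder's inequality bounds their contribution to $\sum_i(y_i-\varphi(x_i))^2$ by $O(\zeta^{1/2-1/q})n$. The total is below $\delta^2n$ for small $\zeta$.

The function $\varphi$ is supported in $[\zeta,2/\zeta]$. Its supremum and Lipschitz constant are bounded in terms of $H$ and $\zeta$. The Arzelà–Ascoli theorem gives compactness. ∎

## C In- and Out-of-Sample Resolvents

Let
$$G(z)=M\widehat G(z)M^\top=\Big(\sum_{a,b}K_{ab}(z)P_aWP_b\Big)^{-1}.$$
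This matrix is symmetric, and $G(z)\lesssim1/y$, where $y=\operatorname{Im}z$. Its derivative with respect to $W$ in the direction $E$ is $-\sum_{a,b}K_{ab}GP_aEP_bG$. Define
$$Q_{ab}(z)=\tfrac1T\operatorname{tr}(P_aGP_b\Sigma),\qquad\Psi^{XY}_{ab,ce}(z,z')=\tfrac1T\operatorname{tr}(P_aGP_cXP_eG'P_bY),\qquad X,Y\in\{W,\Sigma\}.$$
Then $\Psi^{WW}=\widehat\Psi$ and $(\Psi^{XY})^\top=\Psi^{YX}$. We write $\Psi=\Psi^{\Sigma\Sigma}$.

The matrix $\widehat\Omega-I$ has eigenvalues $\pm\lambda_k$, with eigenvectors $(\mathbf 1_k,\pm\mathbf 1_k)/\sqrt2$, and $|p-m|$ zero eigenvalues. With $J=\operatorname{diag}(1,-1)$, it follows that
$$TQ(z)=\frac12\sum_{k=1}^n\Big(\frac{\Omega_{[k]}}{z-\lambda_k}+\frac{J\Omega_{[k]}J}{z+\lambda_k}\Big)+\frac{\Omega_{[0]}}z.\tag{C.1}$$
Here $\Omega_{[0]}=\operatorname{diag}(\sum_{k>n}\Omega^{ss}_{kk},\sum_{k>n}\Omega^{rr}_{kk})$. The same formula with $\widehat\Omega$ in place of $\Omega$ gives $T\widehat Q$, so $\widehat Q_{ab}=T^{-1}\operatorname{tr}(P_aGP_bW)$. Both $Q$ and $\widehat Q$ are symmetric and $\lesssim\tau^2/y$.

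**Lemma C.1.** *Let $F(W)$ be a smooth $d\times d$ matrix function of positive definite $W$, with derivative $F'[E]=\sum_jA_jEB_j$. Suppose $F\lesssim u$ and $\sum_j\|A_j\|\|B_j\|\lesssim v$ for deterministic $u,v$. Then*
$$\operatorname{tr}\big(F(W-\Sigma)\big)=\frac1T\sum_j\operatorname{tr}(A_j\Sigma)\operatorname{tr}(B_jW)+O_{L^2}(\tau u+\tau^2v).$$

*Proof.* Write the $d\times T$ data matrix as $X=\Sigma^{1/2}\mathbf Z$, with $\mathbf Z$ standard Gaussian, and put $\mathbf U=\Sigma^{1/2}FX/T$. A vector field in the Gaussian Sobolev space $W^{1,2}$ satisfies [Nua06, Proposition 1.3.1]
$$\mathbb E\big|\langle\mathbf Z,\mathbf U\rangle-\operatorname{div}\mathbf U\big|^2\le\mathbb E|\mathbf U|^2+\mathbb E|\nabla\mathbf U|^2.$$
Our field is smooth off the rank-deficient matrices, an algebraic set of codimension at least two. The bounds below therefore place it in $W^{1,2}$.

Let $\sigma_a$ be the $a$-th column of $\Sigma^{1/2}$. The derivative of $W$ in $\mathbf Z_{at}$ is $E_{at}=(\sigma_ax_t^\top+x_t\sigma_a^\top)/T$. Hence $\langle\mathbf Z,\mathbf U\rangle=\operatorname{tr}(FW)$, and
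$$\operatorname{div}\mathbf U=\operatorname{tr}(F\Sigma)+\frac1T\sum_j\Big[\operatorname{tr}(A_j\Sigma)\operatorname{tr}(B_jW)+\operatorname{tr}(A_j^\top\Sigma B_jW)\Big].$$
The second term in the bracket contributes $\lesssim\tau^2v$. Since $\|X\|^2\lesssim T$ and $\sum_{a,t}|E_{at}|^2\lesssim d^2/T$, we have $|\mathbf U|^2\lesssim\tau^2u^2$ and $|\nabla\mathbf U|^2\lesssim\tau^2u^2+\tau^4v^2$. ∎

**Proposition C.2.** *Uniformly for bounded $z$ with $y=\operatorname{Im}z>0$,*
$$\Gamma Q-\widehat Q=O_{L^2}\Big(\frac{\tau/y+\tau^2/y^2}{T}\Big).\tag{C.2}$$
*Uniformly for bounded $z,z'$ with $y,y'\ge\tau/c$,*
$$\widehat\Psi-\widehat Q\otimes\widehat Q'-(\Gamma\otimes\Gamma')\Psi(\Gamma\otimes\Gamma')^\top=O_{L^1}\Big(\frac{\tau}{Tyy'}\Big).\tag{C.3}$$

*Proof.* Apply Lemma C.1 to $F=P_aGP_b$, with $u=1/y$ and $v=1/y^2$. This gives $\widehat Q-Q=-QK\widehat Q$ up to the stated error. Transposing yields (C.2). We also record the exact identity
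$$\Gamma(I+QK)=I+(\Gamma Q-\widehat Q)K.\tag{C.4}$$

Next take $F=P_aGP_cXP_eG'P_b$, with $u=1/(yy')$ and $v=u/\tau$. Differentiate $G$, $G'$ and, if $X=W$, the middle factor. Up to the error in (C.3), the lemma gives
$$\Psi^{XW}-\Psi^{X\Sigma}=-(QK\otimes I)\Psi^{XW}-(I\otimes\widehat Q'K')\Psi^{X\Sigma}+1_{\{X=W\}}\,Q\otimes\widehat Q'.$$
Rearrange, multiply by $\Gamma\otimes I\lesssim1$, and use (C.2), (C.4) and $\Psi^{XW}\lesssim\tau^2/(yy')$. To the same accuracy,
$$\Psi^{XW}=(\Gamma\otimes\Gamma')\Psi^{X\Sigma}+1_{\{X=W\}}\,\widehat Q\otimes\widehat Q'.$$
The transpose of the case $X=\Sigma$ reads $\Psi^{W\Sigma}=\Psi(\Gamma\otimes\Gamma')^\top$. Substituting it into the case $X=W$ proves (C.3). ∎

## D Proof of Theorem 3.1

Draw $i$ uniformly from $\{1,\dots,n\}$, independently of the data. It suffices to show that $\Gamma_i$ is invertible with probability tending to one, and that the left side of (3.1) is $o_P(\tau)$. By (A.2) and (A.3), both $\lambda_i/\tau$ and $\tau/\lambda_i$ are $O_P(1)$. Put
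$$y=\eta\tau,\qquad z=\lambda_i+\mathrm iy,\qquad\pi_{ik}=\frac y{(\lambda_i-\lambda_k)^2+y^2},\qquad\Pi_i=\sum_k\pi_{ik},\qquad\varrho=\frac{\tau\Pi_i}n.$$

**Step 1: local averages.** If an interval of length $y$ contains $N$ of the $\lambda_j$, each of them has $\Pi_j\ge N/(2y)$. So the sum of $1/\Pi_j$ over that interval is at most $2y$. Covering the line by such intervals gives, for every $k$ and every $H>0$,
$$\sum_j\frac{\pi_{jk}}{\Pi_j}\le c,\qquad\frac1n\sum_{\lambda_j\le H\tau}\frac n{\tau\Pi_j}\le2H+2.\tag{D.1}$$
In particular $1/\varrho=O_P(1)$. Splitting the next sum at $|\lambda_k-\lambda_i|=\sqrt\eta\,\tau$, we find
$$\sum_k\frac{\pi_{ik}}{\Pi_i}|\lambda_k-\lambda_i|\le\sqrt\eta\,\tau(1+1/\varrho)=o_P(\tau).\tag{D.2}$$

Let $e$ be one of the first three vectors in (B.1). Use Proposition B.2 to write $e_k=\tau\varphi(\lambda_k/\tau)+e'_k$ with $|e'|\le\delta\sqrt n\tau$. In the average $\sum_k\pi_{ik}|e_k-e_i|/\Pi_i$, the Lipschitz part contributes $o_P(\tau)$ by (D.2). By (D.1), the contribution of $e'$ has mean at most $c\delta\tau$ over $i$. As $\delta$ is arbitrary,
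$$\sum_k\frac{\pi_{ik}}{\Pi_i}|e_k-e_i|=o_P(\tau).\tag{D.3}$$

Define $\mathcal N=-2T\operatorname{Im}Q(z)/\Pi_i$ and $\widehat{\mathcal N}=-2T\operatorname{Im}\widehat Q(z)/\Pi_i$. In (C.1), the poles at $-\lambda_k$ and $0$ receive total weight at most $cny/(\lambda_i^2\Pi_i)=O_P(\eta/\varrho)$. Combining this with (A.1), (D.2) and (D.3) gives
$$\widehat{\mathcal N}=\widehat\Omega_{[i]}+\mathcal R,\qquad\mathcal N=\Omega_{[i]}+\mathcal R+o_P(\tau),\qquad\mathcal R=O_P(\eta/\varrho)+o_P(\tau).\tag{D.4}$$
Applying Cauchy–Schwarz to the version of (C.1) for $\widehat Q$,
$$\|\widehat Q(z)\|^2\le\frac{cn}{T^2}\Big(\frac{\Pi_i}y+\frac n{\lambda_i^2}\Big)=O_P(\tau^2\varrho/\eta),\qquad\text{so}\qquad\frac\eta\varrho\|\widehat Q(z)\|=o_P(\tau).\tag{D.5}$$

**Step 2: the identity at a random point.** The function $\mathcal E=\Gamma Q-\widehat Q$ is holomorphic in the upper half-plane. At each point of the segment $[0,H\tau]+\mathrm iy$, the value $|\mathcal E|^2$ is at most its mean over the disc of radius $y/2$. These discs lie in a rectangle of area $O(\tau y)$ on which the imaginary part is at least $y/2$. By (C.2), the expected supremum of $|\mathcal E|^2$ over the segment is thus $O(\eta^{-5}T^{-2})$.

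Since $\lambda_i/\tau=O_P(1)$, we get $T\mathcal E(z)=O_P(\eta^{-5/2})$. Also $\Gamma_i\lesssim1/\eta$. Therefore
$$T\mathcal E(z)\Gamma_i^*/\Pi_i=O_P(\eta^{-7/2}\tau/n)=o_P(\tau).$$

Now $\Gamma Q\Gamma^*=\widehat Q-\widehat QK^*\widehat Q^*+\mathcal E\Gamma^*$. Apply the map $X\mapsto(X-X^*)/2\mathrm i$, which sends $K^*$ to $-yI$, and multiply by $-2T/\Pi_i$. As $Ty/\Pi_i=\eta/\varrho$, we obtain
$$\Gamma_i\mathcal N\Gamma_i^*=\widehat{\mathcal N}-\frac{2\eta}\varrho\widehat Q\widehat Q^*+o_P(\tau).\tag{D.6}$$

**Step 3: conclusion.** By (D.4) and (A.1), $\mathcal N$ is positive definite with probability tending to one, and $\mathcal N^{-1}$ and $\widehat{\mathcal N}$ are $O_P(1)$. Since $\widehat Q\widehat Q^*\succeq0$, (D.6) gives $\Gamma_i=O_P(1)$. Then $\widehat Q=(I-\Gamma_i)K^{-1}=O_P(1)$, because $\|K^{-1}\|\le(1-\lambda_1)^{-1}$.

By (D.5), the middle term on the right of (D.6) is now $o_P(\tau)$. So is $\Gamma_i\mathcal R\Gamma_i^*-\mathcal R$, whose norm is $O_P(\|\widehat Q\|\|\mathcal R\|)$. Substituting (D.4) into (D.6) yields
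$$\Gamma_i\Omega_{[i]}\Gamma_i^*=\widehat\Omega_{[i]}+o_P(\tau).$$
By (A.1), this forces $\Gamma_i$ to be invertible with probability tending to one, with $\Gamma_i^{-1}=O_P(1)$. The theorem follows. ∎

## E Proof of Theorem 3.2

Define
$$\mathcal U(b)=2b^\top\xi-b^\top Cb=\mathrm{SR}_\star^2-(b-b^\star)^\top C(b-b^\star),$$
and write $b(a)=\sum_ka_kb^k$.

**Step 1: the objective is estimated accurately.** The P&L of $b^k$ on a new observation $x$ is $-\omega_kx^\top P_1G(z_k)P_2x$. Its mean is $-\omega_kTQ_{12}(z_k)$. By the Gaussian fourth-moment formula, its covariance with the P&L of $b^l$ is $\omega_k\omega_lT(\Psi_{11,22}+\Psi_{12,21})(z_k,z_l)$.

By (C.2), $\sum_k\|(\Gamma Q-\widehat Q)(z_k)\|=O_P(\ell/T)$. Then (C.4) shows that, with probability tending to one, all the $\Gamma(z_k)$ are invertible with uniformly bounded inverses.

We have $\omega_k/\operatorname{Im}z_k\le c$. By (C.2) and (C.3), the absolute errors of all entries of $\mu^\sharp$ and $C^\sharp$ therefore sum to $O_P(\ell^2\tau)$. Assumption 2.1 gives $n\tau\ge\kappa\sqrt n$. Hence, for all $a$ with $a_0=1$,
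$$\big|2a^\top\mu^\sharp-a^\top C^\sharp a-\mathcal U(b(a))\big|\le\Delta_nn\tau^2|a|^2,\qquad\Delta_n=O_P(n^{-3/10}).$$

With probability tending to one, the penalty in (3.2) dominates these errors. The problem is then strictly concave, and for every such $a$,
$$\mathcal U(b(a))-2n^{3/4}\tau^2|a|^2\le\widehat{\mathcal U}\le\mathcal U(\hat b)\le\mathrm{SR}_\star^2.\tag{E.1}$$

**Step 2: reduction to one gap.** Put $\mathcal D=\mathrm{SR}_\star^2-\widehat{\mathcal U}$. If $\widehat{\mathcal U}>0$, then $\hat b^\top\xi>0$ and $\mathrm{SR}(\hat b)^2\ge\mathcal U(\hat b)$. In that case $\widehat{\mathrm{SR}}\le\mathrm{SR}(\hat b)\le\mathrm{SR}_\star$. If $\widehat{\mathcal U}\le0$, then $\mathcal D\ge\mathrm{SR}_\star^2$ and $|\mathrm{SR}(\hat b)|\le\mathrm{SR}_\star$. In either case, both errors in the theorem are at most
$$2\min\big(\sqrt{\mathcal D},\ \mathcal D/\mathrm{SR}_\star\big).\tag{E.2}$$
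By passing to subsequences, we may assume that $|\rho|^2/(n\tau^2)$ either tends to infinity or stays bounded.

**Step 3: strong predictability.** In the first case, take $a=(1,0,\dots,0)$ in (E.1). Lemma A.1 gives $\mathcal D=O_P(n\tau^2)$. By (A.2), $\mathrm{SR}_\star/(\sqrt n\tau)\to\infty$ in probability. So (E.2) is $o_P(\sqrt n\tau)$.

**Step 4: the case (2.2).** For $k\ge1$ we have $b^k_i=\tau\varphi_k(\lambda_i/\tau)$, where $\varphi_k(x)=x/(x^2+\gamma_k^2)$. The $\varphi_k$ span a dense subspace of $C_0(0,\infty)$. Indeed, suppose a finite signed measure $\nu$ annihilates them all. The function $w\mapsto\int x(x^2+w)^{-1}\nu(dx)$ is holomorphic off $(-\infty,0]$, and its zeros accumulate in that domain. It therefore vanishes identically, and Stieltjes inversion gives $\nu=0$.

Fix $\delta>0$ and take $\mathfrak F$ from Proposition B.2 for $e=b^\star-b^0$. By compactness, each $\varphi\in\mathfrak F$ is uniformly within $\delta$ of a combination of $\varphi_1,\dots,\varphi_{k_0}$. Both $k_0$ and a bound on the coefficients can be chosen independently of $\varphi$ and $n$.

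For large $n$, with probability at least $1-\delta$, there is thus a vector $a$ with $a_0=1$, $|a|\le c_\delta$ and $|b(a)-b^\star|\le2\delta\sqrt n\tau$. On $\{L\le L_0\}$, (E.1) then gives
$$\mathcal D\le\big(c\delta^2+2c_\delta^2n^{-1/4}\big)n\tau^2.$$
As $\delta$ is arbitrary, $\mathcal D=o_P(n\tau^2)$, and (E.2) completes the proof. ∎

## F Proof of Theorem 3.3

By Theorem 3.2, it suffices to prove both bounds with $\mathrm{SR}_\star$ in place of $\mathrm{SR}(\hat b)$.

### F.1 Invariant rules

Let $X$ be the $d\times T$ data matrix and $\widetilde X=M^\top X$. Given $(M,\lambda)$, the matrix $\widetilde X$ is uniform on $\{\widetilde X\widetilde X^\top=T\widehat\Omega\}$. It is therefore independent of $M$ given $\lambda$. Invariance gives $B(X)=UB(\widetilde X)V^\top$, so in canonical coordinates the strategy is $D=B(\widetilde X)^\top$.

If $D=0$ there is nothing to prove, so rescale to $|D|=1$. Then
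$$\mathrm{SR}(B)=\frac{\langle D,\mathcal C(D_{b^\star})\rangle+\langle D,Z^\star\rangle}{\langle D,\mathcal C(D)\rangle^{1/2}}\le\mathrm{SR}_\star+\|\Omega^{-1}\|\,|\langle D,Z^\star\rangle|,$$
by Cauchy–Schwarz for $\mathcal C$.

Given $\widetilde X$, the law of $M$ is invariant under the sign changes of Section 2.2. These preserve $L$ and $b^\star$, and they act on $Z^\star$ as in Lemma A.3. Apply that lemma to $Z^\star1_{\{L\le L_0\}}$ and use Lemma A.1. This gives $\langle D,Z^\star\rangle=O_P(n^{1/q}\tau)=o_P(\sqrt n\tau)$. ∎

### F.2 General trading rules

We now normalise $\Sigma_s=I$ and $\Sigma_\epsilon=I$. The assumptions give $\tau\to0$, $\|\beta\|\to0$ and $|\beta|=O(\sqrt n\tau)$.

**Step 1: reduction to a linear rule.** Let $B=\mathbb E_s[w(s;S,R)s^\top]$. The P&L has mean $\langle B,\beta\rangle$. Conditioning on $s$ shows that its variance is at least $\mathbb E_s|w|^2$, which is at least $|B|^2$ by Bessel's inequality. So $\mathrm{SR}(w)\le|\langle B,\beta\rangle|/|B|$, with $0/0=0$.

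**Step 2: a more informative experiment.** Put $T'=T(1+\sqrt\tau)$. The event $\{TW^{ss}\preceq T'I\}$ depends only on $S$ and has probability tending to one. On this event we may generate the least-squares estimator as
$$Y=\beta+\mathbf Z_1/\sqrt{T'},\qquad\widehat\beta=Y+\mathbf Z_2\big((TW^{ss})^{-1}-I/T'\big)^{1/2},$$
with independent standard Gaussian matrices $\mathbf Z_1,\mathbf Z_2$. The regression residuals can be generated from further independent noise. The training data are then a function of $Y$ and of variables independent of $(\beta,Y)$. Moreover, $|\widehat\beta-Y|=o_P(\sqrt n\tau)$.

Choose a singular value decomposition $Y^\top=\widetilde VD_{\tilde\lambda}\widetilde U^\top$ uniformly at random, and put $Z=\widetilde V^\top\beta^\top\widetilde U$. Then $\|Z-D_{\tilde\lambda}\|/\tau=\|\mathbf Z_1\|/(\tau\sqrt{T'})$ has bounded moments.

Given the decomposition, the law of $Z$ is the uniform law on the orbit of $\beta_0^\top$, tilted by $\exp(T'\sum_k\tilde\lambda_kZ_{kk})$. This law is invariant under sign changes. Lemma A.3, applied to the off-diagonal part of $Z$, gives
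$$\mathrm{SR}(w)\le|\operatorname{diag}Z|+O_P(\tau).\tag{F.1}$$

**Step 3: regularity in this experiment.** Given $\beta$ and $\tilde\lambda$, the pair $(\widetilde V,\widetilde U)$ has density proportional to $\exp(T'\sum_k\tilde\lambda_kZ_{kk})$ with respect to Haar measure. So (B.4) holds for $Z$, and (B.5) holds with $\tilde\lambda$ in place of $\lambda$ and $A=-(T'/T)Z$.

Take $e=\operatorname{diag}Z-\tilde\lambda$, and let $1+\|Z-D_{\tilde\lambda}\|/\tau$ play the role of $L$. Then (B.2) and (B.6) hold, (B.7) holds with $\chi_{ij}=2$, and $|e|_\infty\lesssim\tau$. Also $|\tilde\lambda|=O_P(\sqrt n\tau)$, and Lemma A.2 applies to $\sqrt{T'}\,Y$. These are all the inputs to Propositions B.1 and B.2.

Hence, for $\delta>0$ and large $n$, with probability at least $1-\delta$ there is a function $f(\lambda)=\lambda+\tau\varphi(\lambda/\tau)$, with $\varphi\in\mathfrak F$, such that
$$|f(Y)-\beta_Y|\le\delta\sqrt n\tau.$$
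Here $f$ acts on singular values, and $\beta_Y=\sum_kZ_{kk}\tilde u_k\tilde v_k^\top$. Note that $\langle\beta_Y,\beta\rangle=|\beta_Y|^2=|\operatorname{diag}Z|^2$.

**Step 4: back to canonical portfolios.** The combination of canonical portfolios with weights $f(\lambda_i)$ is
$$B_f=(W^{rr})^{-1/2}f(Y')(W^{ss})^{-1/2},\qquad Y'=(W^{rr})^{-1/2}\widehat\beta\,(W^{ss})^{1/2}.$$
Both $W^{ss}-I$ and $W^{rr}-I$ tend to zero in operator norm, in probability. So $|Y'-Y|=o_P(\sqrt n\tau)$.

For symmetric matrices, $|f(A)-f(A')|\le\operatorname{Lip}(f)\,|A-A'|$, as one sees by expanding in the two eigenbases. Apply this to the symmetric dilations of $Y$ and $Y'$, with $f$ extended to an odd function. It follows that $|B_f-f(Y)|=o_P(\sqrt n\tau)$, uniformly over $\mathfrak F$.

By (2.1), the P&L of $B_f$ has variance at most $(1+2\|\beta\|^2)|B_f|^2$. Therefore
$$\mathrm{SR}_\star^2\ge2\langle B_f,\beta\rangle-(1+o(1))|B_f|^2\ge|\operatorname{diag}Z|^2-\big(c\delta+o_P(1)\big)n\tau^2.$$
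As $\delta$ is arbitrary, $|\operatorname{diag}Z|\le\mathrm{SR}_\star+o_P(\sqrt n\tau)$. Together with (F.1), this proves (b). ∎
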